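# The Sample Cost of One Budget Constraint in Constrained Population MDPs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how much data is needed to solve the constrained population MDPs of Abe et al., in which a stationary policy must meet resource constraints measured under a fixed state distribution. The rewards and constraints are known, and transitions are sampled from a generative model. Consider $S$ states, with $S$ large, $2\le A\le S$ actions, and horizon $H=1/(1-\gamma)$. When $H\ge\max(2,\log_A S)$ and $\varepsilon/H$ is below an absolute constant, we show that finding an $\varepsilon$-optimal permissible policy takes $\Theta(S^2AH^3/\varepsilon^2)$ samples. Up to logarithms, this is $S$ times the cost of the unconstrained problem. The lower bound uses a single budget constraint, and it holds even if every action leaves the population exactly unchanged. For fixed $\gamma$ and $A$ and small $\varepsilon$, we find a threshold at $\gamma^2A=1$. Below it the cost is $\Theta(S/\varepsilon^2)$. Above it the cost is $\Theta(\min\{S\varepsilon^{-p},S^{2-2/p}\varepsilon^{-2}\})$, where $p=\ln A/\ln(1/\gamma)$, and an unchanging population saves at most a polylogarithmic factor.

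## 1. INTRODUCTION

When decisions are made for a large population, the resources to carry them out are usually limited. Abe, Melville, Reddy, Pendus and Jensen [1] model this by the *constrained population MDP*, in which the cost of a policy is computed under a fixed distribution of states. They argue that the constraints should enter the estimation process itself, and they propose constrained versions of value iteration and Q-learning. They analyze these under a *strong stationarity* condition, which says roughly that no action changes the population.

The constraint in this model involves nothing unknown, so one might hope that it adds nothing to the cost of learning. An ordinary discounted MDP can be solved with $\tilde O(SAH^3/\varepsilon^2)$ sampled transitions [3, 15]. The cost remains linear in $S$ under a constraint on expected cumulative cost, although feasibility then depends on the unknown dynamics [13]. In this paper we ask whether the asymptotic analysis of [1] can be improved to a guarantee of this kind, for any algorithm. We show that it cannot.

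Targeted marketing illustrates the difficulty. Suppose that a firm must choose among many offers, each of which scatters customers over many segments. Without a budget, every segment has a fixed value, and evaluating an offer means estimating one average. With a budget, the firm can follow up on only some segments, and the best selection depends on the offer. We construct instances in which recognizing a good offer is about as hard as learning its entire response distribution.

Theorem 3.1 gives the resulting lower bound. For $H\ge\max(2,\log_A S)$, it is matched up to an absolute constant by estimating every transition distribution and optimizing afterwards (Corollary 5.1). Thus, in this range, coupling estimation with optimization saves at most a constant factor in worst-case samples. For fixed $\gamma$ and $A$ with $\gamma^2A\ne1$, it is matched by a second algorithm (Corollary 5.2).

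Lower bounds quadratic in $S$ are known for reward-free exploration [10] and for uniform policy evaluation [14]. Those problems require answers for all rewards or all policies, whereas ours has one known reward and asks for one policy. The closest work on restricted policy classes is that of Jia et al. [9], in the episodic setting. Their upper bound, based on trajectory trees [11], multiplies the number of reachable state-action pairs by the dimension of the class. Their lower bound only adds these quantities, and they ask whether it can be made a product. Our lower bound has the product form for a discounted class defined by one linear inequality. We make no claim about every class.

The threshold $\gamma^2A=1$ and the exponent $p$ appear in the work of Bubeck and Munos [6] on open-loop planning. Their lower bound places one bandit arm at each leaf of a tree, and so gives nothing superlinear in the number of states. Here the cost $\varepsilon^{-p}$ is multiplied by $S$. We obtain that factor from an idea in property testing [4, 5]: a satisfiable sparse system of parity equations looks random until a constant fraction of it has been read. Our contribution is to enforce such a system with one budget, against all randomized policies, in an MDP whose actions all preserve the population.

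The paper proceeds as follows. Section 2 defines the problem, Section 3 proves the lower bound, and Section 4 gives the algorithms. Section 5 combines them, and Section 6 lists what remains open.

## 2. PRELIMINARIES: CONSTRAINED POPULATION MDPS

An MDP has a finite state space, actions $\{0,\dots,A-1\}$, transition probabilities $\tau(s'|s,a)$, rewards $R(s,a)\in[0,1]$, an initial distribution $\mu$, and a discount factor $0<\gamma<1$. We write $H=1/(1-\gamma)$. Policies are stationary and randomized, and $\pi(s,a)$ is the probability of action $a$ in state $s$. The value function of $\pi$ is $V_\pi$, and its return is $J(\pi)=E_{s\sim\mu}[V_\pi(s)]$.

Following [1], the permissible policies form a nonempty set $\Pi_\mu$ defined by linear constraints
$$\sum_{s,a}\mu(s)\,C_{i,s,a}\,\pi(s,a)\le B_i .$$
We call a constraint a *budget* if it has the form $\sum_{s\in D}\mu(s)\pi(s,1)\le B$ for a set of states $D$. The departmental limits in the experiments of [1] have this form.

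**Definition 1.** *An instance is* invariant *if $\sum_s\mu(s)\tau(s'|s,a)=\mu(s')$ for every action $a$ and state $s'$.*

Invariance implies both parts of the strong stationarity condition of [1].

A learner knows everything except $\tau$. It adaptively queries pairs $(s,a)$, receiving an independent draw from $\tau(\cdot|s,a)$ each time, and it outputs a policy $\hat\pi\in\Pi_\mu$. With probability at least $2/3$, it must achieve $J(\hat\pi)\ge\max_{\pi\in\Pi_\mu}J(\pi)-\varepsilon$.

Let $\mathcal N$ be the least number of queries that suffices for all instances with at most $S$ states, $A$ actions and discount factor $\gamma$. Define $\mathcal N_1$ likewise for instances whose only constraint is one budget, and $\mathcal N_{\rm inv}$ for those that are also invariant. Then
$$\mathcal N_{\rm inv}\le\mathcal N_1\le\mathcal N .$$

**Remark.** We do not use the convergence theorems of [1]. In fact, Theorem 3.1 of [1] needs a further hypothesis if its greedy step maximizes $E_\mu[V(s,\pi(s))]$, as in its proof. Take two states with $\mu$ uniform and the budget $\pi(1,1)+\pi(2,1)\le1$. Action 0 stays in place and pays nothing. Action 1 switches states, and pays $1$ in state 1 and $1-\gamma$ in state 2. This instance is invariant. The pair of differences $V(s,1)-V(s,0)$ starts at $(1,1-\gamma)$, and each step spends the budget on the larger entry. The pair then alternates forever between $(1-\gamma,1)$ and $(1+\gamma-\gamma^2,(1-\gamma)^2)$.

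## 3. A LOWER BOUND FOR CONSTRAINED REINFORCEMENT LEARNING

**THEOREM 3.1.** *There are absolute constants $c>0$ and $S_0$ with the following property. Let $S\ge S_0$, $2\le A\le S$ and $0<\gamma<1$. Let $t$ be an integer with $1\le t\le\lceil\log_A S\rceil$, and put $\rho=H/(H+t)$. If $0<\varepsilon\le c\rho\gamma^{t+6}H$, then*
$$\mathcal N_{\rm inv}\ \ge\ c\,\rho^2\gamma^{2t+12}\min(A^t,S)\,\frac{SAH^3}{\varepsilon^2}.$$
*The same statement holds for $\mathcal N_1$ with $\rho=1$.*

The proof occupies this section. It relies on the existence of regular low-density parity-check codes with linear distance, which we restate for column weight 3 and row weight 48. Call a collection of triples *even* if every element lies in an even number of its members.

**THEOREM 3.2 (Gallager [7, Chapter 2]).** *There is a constant $\beta>0$ such that the following holds for every sufficiently large multiple $m$ of 48, with $n=m/16$. There are $m$ three-element subsets of $[n]$ such that each element of $[n]$ lies in exactly 48 of them, and every nonempty even subcollection has at least $\beta m$ members.*

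Let $m$ be the largest multiple of 48 not exceeding $S/40$. Fix such triples, and write the $j$-th as $\{v(j,1),v(j,2),v(j,3)\}$. For $z\in\{\pm1\}^n$, define $\chi(z)\in\{\pm1\}^m$ by
$$\chi_j(z)=z_{v(j,1)}z_{v(j,2)}z_{v(j,3)}.$$
We use the normalized inner product $\langle y,y'\rangle=\frac1m\sum_jy(j)y'(j)$.

### 3.1 The Instances

Put $M_0=\min(A^t,\lfloor S/10\rfloor)$. Choose integers $(b_1,\dots,b_t)$ of the form $(1,\dots,1,b,A,\dots,A)$, with $1\le b\le A$, whose product $M$ lies in $[M_0/2,M_0]$. Set
$$\kappa=\frac{\gamma}{1+\gamma},\qquad \delta=\frac{6144\,\varepsilon}{\rho\gamma^{t+6}H}.$$
For small enough $c$ we have $\delta\le1/2$.

The states form layers, which are visited in the cyclic order
$$F_1\to\dots\to F_t\to O\to T_1\to T_2\to T_3\to T_4\to E\to F_1 .$$
The $F$ layers let a policy steer the population to an offer in $O$. The $T$ layers test a parity equation, and $E$ pays for the outcome. All random choices below are uniform and independent unless stated otherwise.

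- **$F_k=\mathbb Z_{b_1}\times\dots\times\mathbb Z_{b_k}$.** Action $a$ adds $a$ to the last coordinate, modulo $b_k$. A random coordinate is then appended, from $\mathbb Z_{b_{k+1}}$ if $k<t$ and from $\{\pm1\}$ if $k=t$.

- **$O=F_t\times\{\pm1\}$.** Under action $a$, the state $(i,\omega)$ stays in place with probability $\gamma$. Conditionally on leaving, it moves to $(j,\sigma)\in T_1$ with probability
$$\frac{1+\delta\,\omega\,y_{i,a}(j)\,\sigma_1\sigma_2\sigma_3}{8m}.\tag{1}$$
Here $y_{i,0}=0$, and $y_{i,a}\in\{\pm1\}^m$ for $a\ne0$.

- **$T_1=[m]\times\{\pm1\}^3$.** Action 1 negates $\sigma_1$ and $\sigma_2$, and other actions change nothing. The result passes to $T_2$.

- **$T_2=[m]\times\{\pm1\}^3$.** Action 1 negates $\sigma_2$ and $\sigma_3$, and other actions change nothing. The next state is then $(v(j,h),\sigma_h,f)$, for random $h\in\{1,2,3\}$ and $f\in\{0,1\}$.

- **$T_3=[n]\times\{\pm1\}\times\{0,1\}$.** In state $(v,\sigma,f)$, the sign $\sigma$ is negated exactly when $f=1$ and the action is 1. The next state is then $(v,\sigma,g)$, for random $g\in\{0,1\}$.

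- **$T_4=[n]\times\{\pm1\}\times\{0,1\}$.** If $g=1$, action 1 leads to *good* and all other actions lead to *bad*. If $g=0$, these outcomes are reversed.

- **$E=\{\textit{good},\textit{bad}\}$.** The state stays in place with probability $\gamma$, and otherwise moves to a random state of $F_1$.

The reward is 1 in *good*, is $\kappa\gamma^4\delta/48$ for action 0 in $O$, and is zero elsewhere. The number of states is at most $t+4M+16m+8n+2$, which is at most $S$ for large $S$.

The distribution $\mu$ is uniform within each layer. With $\ell=2H+t+4$, it gives mass $H/\ell$ to each of $O$ and $E$, and mass $1/\ell$ to every other layer. For the bound on $\mathcal N_1$, we instead take the average of this distribution and the uniform distribution on $E$. In both cases $\mu(E)\ge\rho/4$. The only constraint is the budget
$$\sum_{s\in T_4}\mu(s)\pi(s,1)\le\mu(T_4)/4 .\tag{2}$$

We call the pairs $q=(i,a)$ with $i\in F_t$ and $a\ne0$ *candidates*. There are $K=M(A-1)$ of them, and their vectors $y_q$ are the only unknowns.

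**LEMMA 3.1.** *With the first choice of $\mu$, the instance is invariant for all vectors $y_q$.*

PROOF. Fix an action. In one step each layer sends mass $1/\ell$ to the next, and any mass that stays is uniform. It suffices to check that the arriving mass is uniform.

From $F_k$, $T_1$ and $T_3$, the transition applies a bijection and then possibly appends or redraws a uniform coordinate. From $O$, averaging (1) over $\omega$ removes the term containing $y$. From $T_2$, the element $v(j,h)$ is uniform because all elements lie in equally many triples, and $\sigma_h$ is an independent fair sign. From $T_4$, each action sends half of the states to *good*. From $E$, the arrival is uniform by definition. □

### 3.2 What the Budget Enforces

Given a policy $\pi$, let $x_{v,\sigma}$ be its probability of action 1 at $(v,\sigma,1)\in T_4$. Define $z(\pi)\in\{\pm1\}^n$ by choosing $z_v$ to maximize $x_{v,z_v}$, with ties resolved as $+1$.

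**LEMMA 3.2.** *There is a number $J_0$, independent of the vectors $y_q$, with the following properties.*

1. *If $\pi\in\Pi_\mu$ and $|\langle y_q,\chi(z(\pi))\rangle|\le1/2$ for every candidate $q$, then $J(\pi)\le J_0$.*
2. *If $y_q=\chi(z)$ for some $q$ and $z$, then some $\pi\in\Pi_\mu$ has $J(\pi)\ge J_0+2\varepsilon$.*

PROOF. We first derive a formula for $J$. For $s\notin E$, let $u(s)$ be the probability, starting from $s$, that $E$ is next entered at *good*. Let $\bar u_h$ be the average of $u$ over $T_h$.

The times spent in the layers do not depend on the policy, and they are independent of the states visited within the layers. A stay in $O$ or $E$ has expected discounted length $1/(1-\gamma^2)$, and the expected discount factor accumulated over it is $\kappa$. Hence the expected discounted reward from the start of a stay at $s\in O$ to the end of the next stay in $E$ is $\Lambda\varphi(s)$, where
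$$\Lambda=\frac{\kappa\gamma^4}{1-\gamma^2},\qquad \varphi(s)=u(s)+\frac{\delta}{48}\pi(s,0).$$
Let $\nu(s)$ be the expected sum of $\gamma^k$ over the times $k\ge0$ at which a stay at $s\in O$ begins. Accounting separately for trajectories that start in $E$ or in a $T$ layer gives
$$J(\pi)=\frac{\mu(\textit{good})}{1-\gamma^2}+\sum_{h=1}^4\frac{\mu(T_h)\gamma^{5-h}}{1-\gamma^2}\,\bar u_h+\Lambda\sum_{s\in O}\nu(s)\varphi(s).\tag{3}$$
The total $\sum_s\nu(s)$ does not depend on the policy or on the vectors $y_q$.

Call a policy *honest for $z$* if it behaves as follows. In $T_4$, it takes action 1 exactly at the states $(v,z_v,1)$. In $T_3$, it makes the sign equal to $z_v$ whenever $f=1$. In $T_1$ and $T_2$, it maximizes the final number of positions $h$ with $\sigma_h=z_{v(j,h)}$. An honest policy meets (2) with equality.

Now let $\pi$ be any permissible policy, and write $z=z(\pi)$. Put $e_v=x_{v,+}+x_{v,-}-1$. Let $e(j)$ be the average of $e_v$ over the $j$-th triple, and let $\bar e$ be its average over $[n]$. By regularity, $\bar e$ is also the average of the $e(j)$. The budget gives $\bar e\le0$. Directly from the transitions of $T_4$,
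$$\bar u_4\le\tfrac34+\tfrac14\bar e.\tag{4}$$

Suppose that $T_3$ is entered at $(v,\sigma,f)$ with $f$ random. The probability of reaching *good* is at most
$$\frac12+\frac{x_{v,\sigma}+x_{v,z_v}}4\ \le\ \frac34+\frac{\mathbf 1[\sigma=z_v]}4+\frac{e_v}4 .\tag{5}$$
The inequality in (5) is an identity when $\sigma\ne z_v$. When $\sigma=z_v$, it follows from $x_{v,z_v}\le1+x_{v,-z_v}$.

For a state $(j,\sigma)$ of $T_1$ or $T_2$, let $\alpha(j,\sigma)$ be the largest number of agreements with $z$ that the remaining negations can produce. Averaging (5) over the three positions yields
$$u(j,\sigma)\le\frac34+\frac{\alpha(j,\sigma)}{12}+\frac{e(j)}4 .\tag{6}$$
For an honest policy, all $e_v$ vanish and (4)–(6) are attained. In either layer, the average of $\alpha(j,\sigma)$ over $\sigma$ does not depend on $z$. Consequently each $\bar u_h$ has a common value for all honest policies, and $\pi$ exceeds that value by at most $\bar e/4$.

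From $T_1$, the negations can produce exactly the sign patterns with the same product as $\sigma$. Thus $\alpha=3$ if $\sigma_1\sigma_2\sigma_3=\chi_j(z)$, and $\alpha=2$ otherwise. On $T_1$, the right side of (6) therefore equals
$$\frac{23}{24}+\frac{\sigma_1\sigma_2\sigma_3\,\chi_j(z)}{24}+\frac{e(j)}4 .$$
Averaging this under (1), we obtain for $s=(i,\omega)$
$$\varphi(s)\le\frac{23}{24}+\frac{\bar e}4+\frac{\delta}{24}\Big(\frac{\pi(s,0)}2+\sum_{a\ne0}\pi(s,a)\,\omega\,\langle y_{i,a},\chi(z)\rangle\Big),\tag{7}$$
with equality for honest policies.

Let $J_0$ be the return of an honest policy that always takes action 0 in $O$. Such a policy has $\varphi\equiv23/24+\delta/48$. By (3), $J_0$ does not depend on $z$, on the actions in the $F$ layers, or on the vectors $y_q$. Under the hypothesis of part 1, the expression in parentheses in (7) is at most $1/2$. Part 1 now follows from (3).

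For part 2, write $q=(i,a)$. Take a policy that is honest for $z$, sets the last coordinate to $i_k$ in each $F_k$, plays $a$ at $(i,+1)$, and plays 0 elsewhere in $O$. Its value of $\varphi$ exceeds $23/24+\delta/48$ by $\delta/48$ at $(i,+1)$, and equals it elsewhere. Trajectories starting in $E$ give $\nu(i,+1)\ge\mu(E)\kappa\gamma^t/2$. Therefore
$$J(\pi)-J_0\ \ge\ \frac{\mu(E)\kappa^2\gamma^{t+4}\delta}{96(1-\gamma^2)}\ =\ \frac{\mu(E)\gamma^{t+6}H\delta}{96(1+\gamma)^3}\ \ge\ \frac{\rho\gamma^{t+6}H\delta}{3072}\ =\ 2\varepsilon.\qquad\square$$

### 3.3 Hiding the Good Candidate

A *tape* for a vector $y$ is a sequence of independent entries. Each entry is "stay" with probability $\gamma$, and is $(j,\xi)\in[m]\times\{\pm1\}$ with probability $(1-\gamma)(1+\delta\xi y(j))/(2m)$.

A query to $((i,\omega),a)$ with $a\neq0$ can be answered from the next entry of a tape for $y_{i,a}$. Given $(j,\xi)$, we return $(j,\sigma)$ with $\sigma$ uniform subject to $\sigma_1\sigma_2\sigma_3=\omega\xi$. No other query depends on the unknown vectors.

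Fix a constant $0<c_1\le1/2304$ with $40c_1/\beta\le4^{-1/\beta}$, and put
$$N=\lfloor c_1mH/\delta^2\rfloor .$$

**LEMMA 3.3.** *Consider the first $N$ entries of a tape for $y$, where either $y$ is uniform on $\{\pm1\}^m$, or $y=\chi(z)$ with $z$ uniform. For large $m$, the two resulting distributions have total variation distance at most $1/10$.*

PROOF. Condition on which entries are "stay" and on the indices $j$ of the others. This information has the same distribution for every $y$. Let $U_j$ count the entries with index $j$, and let $U=\sum_jU_j$. Since $E[U]=N/H$, Markov's inequality gives $\delta^2U\le20c_1m$ with probability at least $19/20$. Assume that this holds.

Under the uniform distribution on $y$, let $\psi_j$ be the posterior mean of $y(j)$ given the observed signs. The $\psi_j$ are independent and have mean zero. Each sign with index $j$ has relative entropy at most $\delta^2$ from a fair sign. The mutual information between $y(j)$ and these signs is therefore at most $U_j\delta^2$, and Pinsker's inequality gives
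$$E[\psi_j^2]\le2U_j\delta^2 .$$

By Bayes' rule, the likelihood ratio of the second distribution to the first is
$$E_z\prod_j\big(1+\chi_j(z)\psi_j\big)=\sum_{W\subseteq[m]\text{ even}}\ \prod_{j\in W}\psi_j .$$
The products for distinct $W$ are orthogonal. By the inequality of arithmetic and geometric means and Theorem 3.2, the variance of the ratio is
$$\sum_{W\ne\emptyset\text{ even}}\ \prod_{j\in W}E[\psi_j^2]\ \le\sum_{W\ne\emptyset\text{ even}}\Big(\frac{2\delta^2U}{|W|}\Big)^{|W|}\le\ 2^m\Big(\frac{40c_1}{\beta}\Big)^{\beta m}\le\ 2^{-m}.$$
The total variation distance is thus at most $1/20+2^{-m/2}$. □

PROOF OF THEOREM 3.1. Suppose that a learner makes at most $K(N+1)/10$ queries. Choose a candidate $q^*$ and a vector $z^*\in\{\pm1\}^n$ uniformly and independently. Under the law $P_0$, all vectors $y_q$ are uniform, and independent of each other and of $(q^*,z^*)$. The law $P_1$ is the same except that $y_{q^*}=\chi(z^*)$. We bound the $P_1$-probabilities of three events.

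Let $\mathcal E_1$ be the event that the learner reads more than $N$ entries of the tape of $q^*$. Under $P_0$, the run is independent of $q^*$, so $P_0(\mathcal E_1)\le1/10$. The event depends on that tape only through its first $N$ entries. Lemma 3.3 therefore gives $P_1(\mathcal E_1)\le1/5$.

Let $\mathcal E_2$ be the event that $\mathcal E_1$ fails and $|\langle\chi(z^*),\chi(z(\hat\pi))\rangle|>1/2$. Define $P_2$ from $P_1$ by generating the first $N$ entries of the tape of $q^*$ with $y=0$. Under $P_2$, the run up to any request for entry $N+1$ of that tape is independent of $z^*$. For fixed $z$, the quantity $\langle\chi(z^*),\chi(z)\rangle$ has mean zero, and changing one coordinate of $z^*$ changes it by at most $96/m$. McDiarmid's inequality gives $P_2(\mathcal E_2)\le2e^{-m/1152}$. The likelihood ratio $dP_1/dP_2$ has second moment $(1+\delta^2/H)^N\le e^{c_1m}$. By the Cauchy–Schwarz inequality,
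$$P_1(\mathcal E_2)\le\sqrt2\,e^{-m/4608}.$$

Let $\mathcal E_3$ be the event that $|\langle y_q,\chi(z)\rangle|>1/2$ for some $q\ne q^*$ and some $z$. Hoeffding's inequality and a union bound give
$$P_1(\mathcal E_3)\le2K\,2^ne^{-m/8}\le2S^2e^{-m/16}.$$

If none of the three events occurs, Lemma 3.2 shows that $\hat\pi$ is at least $2\varepsilon$ below the optimum. For large $S$, their probabilities sum to less than $2/3$, so the learner fails its guarantee on some instance. A successful learner therefore needs more than
$$\frac{K(N+1)}{10}\ \ge\ \frac{c_1KmH}{10\,\delta^2}$$
queries. Substituting $K=\Omega(A\min(A^t,S))$, $m=\Omega(S)$ and the value of $\delta$ proves both statements. □

## 4. TWO CONCRETE ALGORITHMS

Both algorithms build an estimate $\hat J$ with $\sup_\pi|\hat J(\pi)-J(\pi)|\le\varepsilon/2$ with probability at least $2/3$, and then maximize it over $\Pi_\mu$. Neither consults the rewards or the constraints while sampling. We assume $0<\varepsilon<H$, and we count samples only, not computation.

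### 4.1 Estimating the Whole Model

**THEOREM 4.1.** *If $2\le A\le S$, then $\mathcal N\le SA\lceil8SH^3/\varepsilon^2\rceil$.*

PROOF. We use a standard transfer of relative entropy from transitions to trajectories, as in [12]. Agrawal [2] shows that the empirical distribution $\hat P$ of $N$ draws from a distribution $P$ on at most $S$ points satisfies
$$E\,e^{\lambda\,{\rm KL}(\hat P\|P)}\le(1-\lambda/N)^{-(S-1)}\qquad(0\le\lambda<N).$$
Query each pair $N=\lceil8SH^3/\varepsilon^2\rceil$ times and take $\lambda=N/2$. With probability at least $2/3$, every empirical transition distribution has relative entropy at most
$$2\big(S\ln2+\ln(3SA)\big)/N\le4S/N$$
from the true one.

On this event, fix any policy. By the chain rule and Pinsker's inequality, the true and empirical laws of its first $k$ transitions are within total variation distance $\sqrt{2kS/N}$. Its return $\hat J$ in the empirical model thus satisfies
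$$|\hat J(\pi)-J(\pi)|\le\sum_{k\ge0}\gamma^k\sqrt{2kS/N}\le H^{3/2}\sqrt{2S/N}\le\varepsilon/2,$$
where the middle step is Jensen's inequality. □

### 4.2 Sampling by Depth

When the horizon is short, a policy has little time to concentrate the population, and fewer samples suffice. The procedure in Figure 1 exploits this. It is a variant of trajectory trees [11] in which nodes with the same state and depth are merged. Samples are divided among the depths as in multilevel Monte Carlo [8]. Define
$$k_0=\Big\lceil\frac{\ln(4H/\varepsilon)}{\ln(1/\gamma)}\Big\rceil,\qquad g_k=\big(\gamma^{2k}\min(A^k,S)\big)^{1/3},\qquad\Gamma=\sum_{k=0}^{k_0-1}g_k,\qquad\lambda_k=\frac{288\,SAH^2\gamma^{2k}\Gamma^2}{\varepsilon^2g_k^2}.$$

> **Procedure Sampling by Depth**
>
> 1. Set $\theta_0=\mu$.
> 2. For $k=0,\dots,k_0-1$:
>    - Query each $(s,a)$ afresh $N_k(s)=1+\lfloor\lambda_k\min(\theta_k(s),1)\rfloor$ times. Let $\hat\tau_k$ be the empirical transition function.
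>    - Set $\theta_{k+1}(s')=\sum_{s,a}\theta_k(s)\hat\tau_k(s'|s,a)$.
> 3. For a policy $\pi$, define $d_0=\mu$ and $d_{k+1}(s')=\sum_{s,a}d_k(s)\pi(s,a)\hat\tau_k(s'|s,a)$.
> 4. Output a policy in $\Pi_\mu$ maximizing $\hat J(\pi)=\sum_{k<k_0}\gamma^k\sum_{s,a}d_k(s)\pi(s,a)R(s,a)$.

*Figure 1: Estimating the returns of all policies, one depth at a time.*

**THEOREM 4.2.** *$\mathcal N\le288\,SA^2H^2\Gamma^3/\varepsilon^2+SAk_0$.*

PROOF. The measure $\theta_k$ has total mass $A^k$. Round $k$ therefore makes at most $A(S+\lambda_k\min(A^k,S))$ queries, and these numbers sum to the stated bound.

For every policy, induction gives $d_k\le\min(\theta_k,1)$. Hence $N_k(s)\ge\lambda_kd_k(s)$, and
$$\sum_{s,a}\frac{(d_k(s)\pi(s,a))^2}{N_k(s)}\le\frac1{\lambda_k}.\tag{8}$$

For a function $f$ from states to $[0,1]$, put
$$Y_{s,a}(f)=\sqrt{N_k(s)}\sum_{s'}\big(\hat\tau_k(s'|s,a)-\tau(s'|s,a)\big)f(s'),\qquad X_k=\max_f\sum_{s,a}Y_{s,a}(f)^2 .$$
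Condition on the earlier rounds. For fixed $f$, the variables $Y_{s,a}(f)$ are independent. Hoeffding's inequality gives $\Pr[Y_{s,a}(f)^2>x]\le2e^{-2x}$, so $E\,e^{Y_{s,a}(f)^2}\le3$. By convexity, the maximum defining $X_k$ is attained at a function with values in $\{0,1\}$. Thus
$$E[X_k]\le\ln E\,e^{X_k}\le\ln\big(2^S3^{SA}\big)\le2SA .$$

Substituting the Bellman equation for $V_\pi$ into $\hat J$ and telescoping gives
$$\hat J(\pi)-J(\pi)=-\gamma^{k_0}E_{d_{k_0}}[V_\pi]+\sum_{k<k_0}\gamma^{k+1}\sum_{s,a,s'}d_k(s)\pi(s,a)\big(\hat\tau_k-\tau\big)(s'|s,a)V_\pi(s').$$
Apply the Cauchy–Schwarz inequality with (8) and $f=V_\pi/H$. This yields
$$\sup_\pi|\hat J(\pi)-J(\pi)|\le\frac\varepsilon4+H\sum_{k<k_0}\gamma^k\sqrt{X_k/\lambda_k}.$$
The last term has expectation at most $\sum_k\varepsilon g_k/(12\Gamma)=\varepsilon/12$. By Markov's inequality, it is at most $\varepsilon/4$ with probability at least $2/3$. □

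## 5. MINIMAX RATES

**COROLLARY 5.1.** *There is an absolute constant $c'>0$ such that, if $S\ge S_0$, $2\le A\le S$, $H\ge\max(2,\log_AS)$ and $0<\varepsilon\le c'H$, then $\mathcal N_{\rm inv}$, $\mathcal N_1$ and $\mathcal N$ are all*
$$\Theta\big(S^2AH^3/\varepsilon^2\big),$$
*with absolute implied constants.*

PROOF. Take $t=\lceil\log_AS\rceil\le H+1$ in Theorem 3.1. Then $\rho\ge2/5$ and $\gamma^{t+6}\ge\gamma^{H+7}\ge2^{-9}$. Theorem 4.1 gives the upper bound. □

**COROLLARY 5.2.** *Fix $\gamma$ and $A\ge2$. Put $p=\ln A/\ln(1/\gamma)$ and $Z=\min(S,\varepsilon^{-p})$. The following hold for $S\ge\max(S_0,A)$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ and the implied constants depend only on $\gamma$ and $A$.*

1. *If $\gamma^2A<1$, then $\mathcal N_{\rm inv}$, $\mathcal N_1$ and $\mathcal N$ are $\Theta(S/\varepsilon^2)$.*
2. *If $\gamma^2A=1$, they are $\Omega(S/\varepsilon^2)$ and $O(S(\log Z)^3/\varepsilon^2)$.*
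3. *If $\gamma^2A>1$, then $\mathcal N_1$ and $\mathcal N$ are $\Theta(SZ^{1-2/p}/\varepsilon^2)$, and $\mathcal N_{\rm inv}$ is smaller by a factor of at most $O((\log Z)^p)$.*

PROOF. Note that $\gamma^2A=A^{1-2/p}$ and $A^{k_0}=O(\varepsilon^{-p})$. The numbers $g_k^3$ equal $(\gamma^2A)^k$ while $A^k\le S$, and decay geometrically afterwards. In the three cases, $\Gamma^3$ is therefore $O(1)$, $O((\log Z)^3)$ and $O(Z^{1-2/p})$. Theorem 4.2 gives all the upper bounds. Theorem 3.1 with $t=1$ gives the lower bounds in the first two cases.

In the third case, take $\varepsilon_0\le\gamma$, so that $Z\ge A$. Let $L=1$ when bounding $\mathcal N_1$, and $L=1+\log_AZ$ when bounding $\mathcal N_{\rm inv}$. Fix an integer $t_0\ge0$ with $c\gamma^{6-t_0}\ge1$, and set
$$t=\max\{1,\ \lfloor\log_A(Z/L^p)\rfloor-t_0\}.$$
Then $A^t\le Z\le S$ and $\rho\ge1/L$. If $t=1$, the hypothesis of Theorem 3.1 on $\varepsilon$ holds for small $\varepsilon_0$. If $t>1$, it holds because $\gamma^t\ge\gamma^{-t_0}LZ^{-1/p}\ge\gamma^{-t_0}L\varepsilon$. Since $A^t=\Omega(Z/L^p)$, the theorem gives a lower bound of order
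$$L^{-2}(Z/L^p)^{1-2/p}\,S/\varepsilon^2=L^{-p}\,SZ^{1-2/p}/\varepsilon^2.\qquad\square$$

For example, take two actions, such as mailing and not mailing. The threshold is then $\gamma=1/\sqrt2$. At $\gamma=0.9$ we have $p\approx6.58$. On state spaces with $S\ge\varepsilon^{-p}$, one budget raises the worst-case number of samples per state from $\tilde O(\varepsilon^{-2})$ to $\Theta(\varepsilon^{-p})$.

## 6. CONCLUDING REMARKS

Strong stationarity does not restore the usual sample complexity of reinforcement learning in constrained population MDPs, even with one budget. A guarantee at the unconstrained rate needs additional assumptions once $\gamma^2A>1$. Two polylogarithmic gaps remain for fixed $\gamma$: one at $\gamma^2A=1$, and one for invariant instances above the threshold. It would also be useful to identify structure in practical data, such as a small number of response segments, that excludes the instances constructed here.
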